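# HOW GOOD CAN THE WORST ROUNDS BE? EXACT THRESHOLDS FOR ONLINE SUBMODULAR MAXIMIZATION OVER TIME-VARYING DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-agent online submodular maximization is usually evaluated by dynamic $\alpha$-regret, which lets a surplus in some rounds cancel a failure in others. This paper asks what can be guaranteed in the worst rounds when the optimal action sets vary slowly. Let $c$ bound the curvature, and let $\rho=1-c/e$ be the optimal average approximation ratio. We prove that the best ratio attainable with polynomially many queries, averaged over the worst $\delta$-fraction of rounds, is exactly

$$\kappa(\delta)=\rho^2+(1-\rho)\big[(1-c)\delta+c(1-e^{-\delta})\big].$$

In particular, the threshold for a guarantee in almost every round is $(1-c/e)^2$, about $0.3996$ for general monotone submodular utilities. We propose Audited Surrogate Ascent (ASA), which attains these values to any accuracy using local marginal oracles over $B$-strongly connected digraphs. Its transient is polynomial in the number of actions and linear in $B$ and in the variation $C_T$ of the optimal sets. The matching lower bound holds even for a centralized learner when a single joint action is optimal in every round. Finally, we show that the ratio of Push-Sum surrogate ascent can tend to zero on a constant fraction of rounds with $C_T=0$.

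## 1 INTRODUCTION

Coordination tasks such as target tracking and sensor placement ask each agent to select one action so as to maximize a monotone submodular utility. For a fixed utility, the greedy algorithm achieves ratio $1/2$ (Fisher et al., 1978), and continuous greedy achieves $1-1/e$ (Calinescu et al., 2011). Under curvature $c$, the optimal ratio with polynomially many queries is $1-c/e$ (Sviridenko et al., 2017).

In the online problem, agents act before the utility is revealed. OSG attains sublinear dynamic regret at ratio $1/(1+c)$ when the optimal sets vary slowly (Xu et al., 2023). MA-OSMA raises the ratio to $(1-e^{-c})/c$ (Zhang et al., 2025a), and MA-SPL reaches $1-c/e$ on fixed undirected graphs (Zhang et al., 2025b). POSMA, the starting point of this paper, obtains $(1-e^{-c})/c$ on time-varying digraphs (Anonymous, 2027). Other recent work treats communication delays (Xu & Tzoumas, 2026), optimistic updates (Sharma et al., 2026), and decentralized continuous objectives (Wan et al., 2026).

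Nevertheless, these guarantees bound a signed sum. A tracking team can satisfy them while losing its targets at regular intervals. Related work on individual objectives addresses different questions. Risk-averse submodular optimization compares the tail of the utility with the best attainable tail, rather than each round with its own optimum (Wilder, 2018; Soma & Yoshida, 2021). Multi-objective methods work offline with given target values (Chekuri et al., 2010). The closest work is that of Buchbinder et al. (2025), who obtain ratio $1-1/e-\varepsilon$ at every step with low recourse. Their algorithm sees both the objective and a target value before acting. They observe that an estimated target can multiply two approximation losses. The same mechanism underlies our positive result at $\rho^2$. To our knowledge, neither the necessity of this product in online learning nor the curve between $\rho^2$ and $\rho$ was known.

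Determining this curve presents two challenges. **(1) A bad round cannot be recognized.** Even after a utility is revealed, its optimal value can be estimated only within a factor $\rho$. The learner must improve the worst rounds without knowing which rounds they are. **(2) The comparator is optimal in every round.** A lower bound with $C_T=0$ must hide one set that exactly maximizes every objective. Our contributions are as follows:

- We propose **Audited Surrogate Ascent (ASA)** and prove that it attains $\kappa(\delta)$ on the worst $\delta$-fraction of rounds. Its main ingredient is a surrogate gradient taken along a learned two-segment path.
- We show that ASA can attain $\rho^2-\varepsilon$ outside a set of rounds whose expected size depends on $T$ only through $C_T$. We also show that vanishing shortfall below $\rho^2$ is compatible with the optimal average ratio $\rho$.
- We prove that improving on $\kappa(\delta)$ requires exponentially many queries, for every $c$ and $\delta$.

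## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $s_+=\max\{s,0\}$. The norm is Euclidean, $\Pi$ denotes Euclidean projection, $\odot$ is the coordinatewise product, and $\mathbf 1_S$ is the indicator vector of $S$.

**Communication.** There are $N\ge2$ agents. In round $t$, messages follow the edges of a digraph $\mathcal G_t$. The sequence is *$B$-strongly connected* if any $B$ consecutive graphs have a strongly connected union.

**Utilities and curvature.** Agent $i$ has a nonempty finite action set $\mathcal V_i$. These sets partition $\mathcal V$, and $n=|\mathcal V|$. A *utility* is a monotone submodular function $f:2^{\mathcal V}\to\mathbb R_+$ with $f(\emptyset)=0$. It has curvature at most $c$ if $f(S\cup\{a\})-f(S)\ge(1-c)f(\{a\})$ whenever $a\notin S$. Fix $c\in(0,1]$ and define

$$\rho=1-\frac ce,\qquad \sigma(p)=(1-c)p+c(1-e^{-p}),\qquad \kappa(p)=\rho^2+(1-\rho)\sigma(p).$$

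The function $\sigma$ is increasing, concave and $1$-Lipschitz on $\mathbb R_+$, with $\sigma(0)=0$ and $\sigma(1)=\rho$. Hence $p\rho\le\sigma(p)\le\rho$ on $[0,1]$.

### 2.2 Problem Formulation

In round $t$, the agents execute a *joint action* $\mathcal A_t$, containing one action from each $\mathcal V_i$. Agent $i$ then obtains an oracle for $f_t(S\cup\{a\})-f_t(S)$, where $a\in\mathcal V_i$ and $S\subseteq\mathcal V$. Let $\mathcal A_t^*$ be an optimal joint action, with value $\mathrm{OPT}_t$. The usual quantities are

$$C_T=\sum_{t<T}|\mathcal A^*_{t+1}\,\Delta\,\mathcal A^*_t|,\qquad \mathrm{Reg}_\alpha(T)=\sum_{t\le T}\big(\alpha\,\mathrm{OPT}_t-f_t(\mathcal A_t)\big).$$

**Regret without cancellation.** Let $\mathcal F_t$ be the history just before $\mathcal A_t$ is drawn. The ratio of the policy used in round $t$ is

$$r_t=\frac{\mathbb E[f_t(\mathcal A_t)\mid\mathcal F_t]}{\mathrm{OPT}_t}\in[0,1].$$

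This expectation averages only over the action draw in that round. For $\alpha\in[0,1]$ and $\delta\in(0,1]$, define

$$\mathrm{Short}_\alpha(T)=\sum_{t\le T}(\alpha-r_t)_+,\qquad \mathrm{Tail}_\delta(T)=\min_{\pi\in[0,1]^T,\ \sum_t\pi_t=\delta T}\ \frac1{\delta T}\sum_{t\le T}\pi_tr_t .$$

The first quantity forbids cancellation, as in constrained reinforcement learning (Efroni et al., 2020). The second is the mean of the lowest $\delta$-fraction of ratios, a conditional value at risk (Rockafellar & Uryasev, 2000). The optimal shortfall per round will be

$$W(\alpha)=\max_{p\in[0,1]}p\,\big(\alpha-\kappa(p)\big).$$

Note that $W(\alpha)=0$ if and only if $\alpha\le\rho^2$.

### 2.3 Multilinear Extension, Split Surrogate, and Multiplier

**Definition 1 (Extensions).** Write $R\sim\mathbf x$ if $R$ contains each action $a$ independently with probability $x_a$. The multilinear extension is $F(\mathbf x)=\mathbb E_{R\sim\mathbf x}f(R)$. Let $\mathcal P$ be the product of the probability simplices on the sets $\mathcal V_i$. For $\mathbf x\in\mathcal P$, let $U(\mathbf x)$ be the expected utility when each agent independently draws one action from its block.

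**Definition 2 (Split surrogate).** Put $m_a=(1-c)f(\{a\})$ and $h(S)=f(S)-\sum_{a\in S}m_a$. Given $\mathbf x\in\mathcal P$, $\boldsymbol\xi\in[0,1]^n$ and $p\in[0,1]$, set $\mathbf x^1=\boldsymbol\xi\odot\mathbf x$ and $\mathbf x^0=\mathbf x-\mathbf x^1$. Draw $z$ uniformly from $[0,1]$, and let

$$R_0\sim z\mathbf x^0,\qquad R_1\sim\mathbf x^0+z\mathbf x^1,\qquad \omega_0=e^{(1-p)z-1},\qquad \omega_1=e^{p(z-1)}.$$

For $k\in\{0,1\}$, define

$$[\mathbf d_k]_a=m_a+\omega_k\big(h(R_k\cup\{a\})-h(R_k\setminus\{a\})\big),\qquad b_k=\omega_kh(R_k),\qquad w_k=1-c+c\,\mathbb E\omega_k .$$

The *unsplit surrogate* $\mathbf d$ is $\mathbf d_1$ with $p=1$ and $\boldsymbol\xi=\mathbf 1$. This special case combines the known non-oblivious gradient (Filmus & Ward, 2014; Zhang et al., 2022) with the removal of a modular part (Sviridenko et al., 2017).

**Definition 3 (Multiplier).** For $p\in[0,1]$ and $y\ge0$, let

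$$\Lambda(p,y)=\begin{cases}1,&y\le\rho,\\ 0,&y>\rho\text{ and }y\ge\kappa(p)/\rho,\\ \dfrac{py}{\sigma(p)u_0^2},\ \text{ with }u_0=1+\dfrac{y-\rho}{\sigma(p)},&\text{otherwise.}\end{cases}$$

## 3 AUDITED SURROGATE ASCENT ALGORITHM

After each round, ASA starts an *audit* that runs while play continues. The audit estimates the optimal value and the value of the policy that was used. It then computes an ascent direction by one of two rules. The *split rule* targets a given level $\alpha$, and the *floor rule* targets $\rho^2$.

Every audit finishes within $D=NB\cdot\mathrm{poly}(n,1/\varepsilon)$ rounds (Lemma 3). We absorb this delay by interleaving $D$ copies of gradient ascent, following Weinberger & Ordentlich (2002).

---

**Algorithm 1** Audited Surrogate Ascent (ASA)

**Input:** Accuracy $\varepsilon\in(0,1/10]$, a choice of rule, and a level $\alpha\in[0,1]$ for the split rule.

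**Initialize:** Set $\eta=\varepsilon/n$ and $J=\lceil16n^2/\varepsilon^2\rceil$. Let $\mathbf x_1,\dots,\mathbf x_D$ be uniform in each block. Set $\zeta_t=\varepsilon$ for the split rule and $\zeta_t=(t+1)^{-2}$ for the floor rule.

**For** $t=1,2,\dots$, each agent plays an action drawn from its block of $\mathbf x_t$. The agents then start the following audit with fresh randomness.

1. Compute the reference value $\ell_t$ of Lemma 1 with failure probability $\zeta_t$. Work with $f=f_t/\ell_t$.
2. Let $\hat y$ be the mean of $f$ over $\lceil2\varepsilon^{-2}\ln(2/\zeta_t)\rceil$ independent joint actions drawn from $\mathbf x_t$.
3. **Split rule.** Start from $\boldsymbol\xi=\mathbf 0$ and $p=0$. Repeat $J$ times:
   - Set $\Lambda=\Lambda(p,\hat y)$ and draw a split surrogate at $(\mathbf x_t,\boldsymbol\xi,p)$.
   - Set $\psi_0=\Lambda(b_0-w_0)$ and $\psi_1=\Lambda b_1+\max_{1\le u\le1/\rho}(\alpha-\hat y/u-\Lambda w_1u)$.
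   - Update $\boldsymbol\xi\leftarrow\Pi_{[0,1]^n}\big(\boldsymbol\xi+\Lambda(\mathbf d_1-\mathbf d_0)/\sqrt J\big)$ and $p\leftarrow\Pi_{[0,1]}\big(p+(\psi_1-\psi_0)/(3n\sqrt J)\big)$.

   Let $\mathbf g_t$ be the coordinatewise maximum of $\overline{\Lambda\mathbf d_0}$ and $\overline{\Lambda\mathbf d_1}$, where a bar denotes the average over the $J$ iterations.

   **Floor rule.** If $\hat y\le\rho-2\varepsilon$, let $\mathbf g_t$ be an unsplit surrogate at $\mathbf x_t$. Otherwise let $\mathbf g_t=\mathbf 0$.
4. Set $\mathbf x_{t+D}=\Pi_{\mathcal P}(\mathbf x_t+\eta\mathbf g_t)$, with each agent projecting its own block.

---

**Remark 1 (Why the path is split).** The audit does not know whether the round fell below $\alpha$. The variable $p$ is the weight assigned to that possibility. Discount weights are largest near the end of the path from $\mathbf 0$ to $\mathbf x_t$, so the last segment is reserved for it. That segment has total weight $\sigma(p)$, whereas a proportional share of the unsplit surrogate has weight only $p\rho$. The vector $\boldsymbol\xi$ learns which probability mass belongs on each segment.

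## 4 GUARANTEES FOR THE WORST ROUNDS

We first state the assumptions used for the positive results.

**Assumption 1 (Objectives).** Each $f_t$ is a utility with curvature at most $c$ and $\mathrm{OPT}_t>0$. The objectives and graphs are fixed independently of the algorithm's randomness.

**Assumption 2 (Communication and memory).** The graphs are $B$-strongly connected. Agents know $N$, $B$, $c$ and the action labels. They can relay messages and retain each local oracle for $D$ rounds.

No bound on the scale of the utilities is needed. Throughout, let

$$P_T=\frac{nD(N+C_T)}{2\varepsilon}.$$

**Theorem 1 (Proof in Appendix B).** Under Assumptions 1–2, for every $\alpha\in[0,1]$, ASA with the split rule satisfies

$$\mathbb E[\mathrm{Short}_\alpha(T)]\le\big(W(\alpha)+9\varepsilon\big)T+P_T .$$

At the level $\rho^2$, we can also bound the number of exceptional rounds.

**Theorem 2 (Proof in Appendix C).** Under Assumptions 1–2, ASA with the floor rule satisfies, for every $T$,

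$$\mathbb E\big|\{t\le T:r_t<\rho^2-4\varepsilon\}\big|\le\frac{2P_T+13}{\varepsilon}.$$

In particular, if the optimal set changes finitely often, then almost surely only finitely many rounds are exceptional.

**Remark 2 (Costs).** Neither rule needs $T$ or $C_T$. An audit takes $\mathrm{poly}(n,1/\varepsilon,\log(1/\zeta_t))$ queries and operations. The bounds are polynomial in $N$ and $B$, whereas the worst-case network constants of POSMA involve $N^{NB}$. In exchange, ASA uses more queries and larger messages, and it retains past oracles. In tracking, retaining an oracle amounts to storing the observed positions.

**Corollary 1 (Proof in Appendix E).** For $\delta\in(0,1]$, the split rule with $\alpha=\kappa(\delta)+\delta\kappa'(\delta)$ satisfies

$$\mathbb E[\mathrm{Tail}_\delta(T)]\ge\kappa(\delta)-\frac{9\varepsilon+P_T/T}{\delta}.$$

We next show that these levels are optimal. A *centralized learner* may query the value of any past objective on any set. Each observed utility $f_t(\mathcal A_t)$ counts as a query, and computation is unrestricted. Such a learner can simulate any distributed algorithm, using two value queries per marginal query.

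**Theorem 3 (Proof in Appendix D).** Let $\varepsilon\in(0,1/10]$ and $N\ge(2/\varepsilon)\ln(2/\varepsilon)$. There are action sets, of sizes depending only on $\varepsilon$, with the following property. Consider any randomized centralized learner making at most $e^{\varepsilon N/2}$ queries over $T$ rounds.

1. For every $\alpha\in[0,1]$, some sequence satisfying Assumption 1 gives $\mathbb E[\mathrm{Short}_\alpha(T)]\ge(W(\alpha)-6\varepsilon)T$.
2. For every $\delta\in(0,1]$, some such sequence gives $\mathbb E[\mathrm{Tail}_\delta(T)]\le\kappa(\delta)+6\varepsilon+1/\sqrt{\delta T}$.

In both cases, all objectives have the same unique optimal joint action, so $C_T=0$.

**Remark 3 (Exact thresholds).** Fix $\varepsilon$ and $B$, take $C_T=0$, and let $T$ be a sufficiently large polynomial in $n$. Then $P_T/T\to0$, while ASA stays within the query budget of Theorem 3 for large $N$. Thus the bounds match. For $c=1$, the optimal values are:

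| Worst fraction $\delta$ | $\to0$ | $0.1$ | $0.5$ | $1$ |
|---|---|---|---|---|
| $\kappa(\delta)$ | $0.3996$ | $0.4346$ | $0.5443$ | $0.6321$ |

Moreover, $(1-e^{-c})/c\ge1-c/2>\rho^2$. Hence no efficient algorithm can make even the ratio of POSMA hold in almost every round.

**Remark 4 (Source of the square).** If $\mathrm{OPT}_t$ were announced after each round, we could take $\ell_t=\mathrm{OPT}_t$. The proof of Theorem 2 would then give $\rho-3\varepsilon$ in place of $\rho^2-4\varepsilon$. The second factor $\rho$ is therefore the price of not knowing one number per round.

Protecting the worst rounds at level $\rho^2$ does not require lowering the average ratio.

**Corollary 2 (Proof in Appendix E).** Suppose also that a bound $G\ge\max_t\mathrm{OPT}_t$ is known. Run the split rule with $\alpha=\rho^2$, and add $\sqrt\varepsilon\,(\ell_t/G)\,\mathbf d$ to $\mathbf g_t$, where $\mathbf d$ is an unsplit surrogate. Then

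$$\mathbb E[\mathrm{Short}_{\rho^2}(T)]\le11\sqrt\varepsilon\,T+P_T,\qquad \mathbb E[\mathrm{Reg}_\rho(T)]\le G\big(10\sqrt\varepsilon\,T+P_T/\sqrt\varepsilon\big).$$

Given an $o(T)$ upper bound on $C_T$, choosing $\varepsilon\to0$ slowly enough makes both bounds $o(T)$.

## 5 AN EXAMPLE FOR PUSH-SUM SURROGATE ASCENT

Our results concern worst cases, so we give an analytic example in place of simulations. It shows that the regret guarantee of POSMA provides no protection for the worst rounds, even with perfect communication and small curvature.

**Instance.** Two agents communicate over the complete graph, with $\mathcal V_1=\{a,o\}$ and $\mathcal V_2=\{b\}$. Let $L=\lceil20/c\rceil+1$. With brackets denoting indicators, set

$$f_t(S)=\begin{cases}2[o\in S],&L\text{ divides }t,\\(1+0.8c)[a\in S]+[o\in S]+[b\in S]-c[a,b\in S],&\text{otherwise.}\end{cases}$$

Each objective has curvature at most $c$. Its unique optimal joint action is $\{o,b\}$, with value $2$.

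**Proposition 1 (Proof in Appendix F).** Let $L$ divide $T$. On this instance, POSMA with curvature parameter $c$, the Euclidean potential and constant step size $\eta=\Theta(T^{-1/2})$ satisfies $\mathbb E[\mathrm{Tail}_{1/L}(T)]=O_c(T^{-1/2})$.

The surrogate slightly prefers $a$ in ordinary rounds, and this preference outweighs the rounds in which $a$ is worthless. By contrast, under the floor rule of ASA, almost surely only finitely many rounds have ratio below $\rho^2-4\varepsilon$.

## 6 CONCLUSION

We determined the optimal approximation ratio on every fraction of worst rounds in online submodular coordination. It rises from $(1-c/e)^2$ to $1-c/e$ along the curve $\kappa$, and $B$-strong connectivity suffices to attain each point. We did not optimize the transient, and tuning $\varepsilon$ gives a slower rate than the $T^{-1/2}$ known for signed regret. We also leave open whether one algorithm can attain the whole curve simultaneously, and whether retaining past oracles is necessary.

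## REFERENCES

Anonymous. Distributed policy learning for online submodular maximization over time-varying directed graphs. Submitted to *ICLR*, 2027.

N. Buchbinder, J. Naor, and D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605, 2025.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Math. Programming Study*, 1978.

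G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

P. Sharma, A. Navsalkar, Z. Xu, and V. Tzoumas. Optimistic distributed submodular coordination with applications to multi-target tracking with multiple robots. arXiv:2610.19417, 2026.

T. Soma and Y. Yoshida. Online risk-averse submodular maximization. *IJCAI*, 2021.

M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017. Numbering follows arXiv:1311.4728.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.

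M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

B. Wilder. Risk-sensitive submodular optimization. *AAAI*, 2018.

Z. Xu and V. Tzoumas. Distributed online submodular maximization under communication delays: A simultaneous decision-making approach. arXiv:2603.27803, 2026.

Z. Xu, H. Zhou, and V. Tzoumas. Online submodular coordination with bounded tracking regret. *IEEE Robot. Autom. Lett.*, 2023.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

Q. Zhang, Z. Wan, Y. Yang, L. Shen, and D. Tao. Near-optimal online learning for multi-agent submodular coordination: Tight approximation and communication efficiency. *ICLR*, 2025a.

Q. Zhang, Y. Sun, C. Jin, X. Zhang, Y. Shu, P. Zhao, L. Shen, and D. Tao. Effective policy learning for multi-agent online coordination beyond submodular objectives. *NeurIPS*, 2025b.

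M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A USEFUL THEOREMS AND LEMMAS

**Lemma 1 (Reference value).** Let $f$ be a utility with curvature at most $c$ and optimal value $\mathrm{OPT}$. One can compute a number $\ell$ that always satisfies

$$\max\{\mathrm{OPT}/2,\ \max_af(\{a\})\}\le\ell\le\mathrm{OPT},$$

and satisfies $\ell\ge\rho\,\mathrm{OPT}/(1+\varepsilon)$ with probability at least $1-\zeta$. The computation takes time $\mathrm{poly}(n,1/\varepsilon,\log(1/\zeta))$ and uses $Q=\mathrm{poly}(n,1/\varepsilon)$ adaptive batches of value queries.

*Proof.* Theorem 6.1 of Sviridenko et al. (2017) returns a feasible set of value at least $(1-c/e-O(\varepsilon))\mathrm{OPT}$ with high probability, under any matroid, in time polynomial in $n$ and $1/\varepsilon$. Rescale its accuracy and run $O(\log(1/\zeta))$ independent copies in parallel. Also run the greedy $1/2$-approximation of Fisher et al. (1978), and query all singletons. Return the largest value among these feasible sets. □

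**Lemma 2 (Rounding; Calinescu et al., 2011).** For $\mathbf x\in\mathcal P$, we have $F(\mathbf x)\le U(\mathbf x)$.

*Proof.* Let $S$ be disjoint from $\mathcal V_i$, and let $R\sim\mathbf x$. Submodularity and $\sum_{a\in\mathcal V_i}x_a=1$ give $\mathbb Ef(S\cup(R\cap\mathcal V_i))\le\sum_{a\in\mathcal V_i}x_af(S\cup\{a\})$. Apply this to one block at a time. □

**Lemma 3 (Communication).** Under Assumption 2, each audit finishes within $D=2NB(Q+J+3)$ rounds.

*Proof.* If every recipient keeps forwarding a message, each window of $B$ rounds informs a new agent until all are informed. A broadcast therefore takes at most $(N-1)B$ rounds.

Agent 1 conducts the audit. To evaluate a batch of sets, it broadcasts them. For each set $S$, agent $i$ computes

$$f_t\big(S\cap(\mathcal V_1\cup\dots\cup\mathcal V_i)\big)-f_t\big(S\cap(\mathcal V_1\cup\dots\cup\mathcal V_{i-1})\big)$$

with at most $|\mathcal V_i|$ local queries, and broadcasts the result. These numbers sum to $f_t(S)$. An audit has at most $Q+J+2$ batches, including the extra sample in Corollary 2. Two more broadcast phases collect $\mathbf x_t$ and distribute $\mathbf g_t$. Different audits run concurrently. □

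**Lemma 4 (Gradient ascent; after Zinkevich, 2003).**

(i) Let $s_1\in[0,1]$, $|\beta_{1,j}-\beta_{0,j}|\le\Gamma$, and $s_{j+1}=\Pi_{[0,1]}\big(s_j+(\beta_{1,j}-\beta_{0,j})/(\Gamma\sqrt J)\big)$. Then

$$\max\{\overline{\beta_0},\overline{\beta_1}\}\le\overline{(1-s)\beta_0+s\beta_1}+\Gamma/\sqrt J.$$

(ii) With $\mathbf x_t^*=\mathbf 1_{\mathcal A_t^*}$, every run of ASA satisfies

$$\sum_{t\le T}\langle\mathbf g_t,\mathbf x_t^*-\mathbf x_t\rangle\le P_T+\frac{\varepsilon}{2n}\sum_{t\le T}\|\mathbf g_t\|^2.\tag{1}$$

*Proof.* For a projected step $\mathbf x'=\Pi(\mathbf x+\eta\mathbf g)$ and any feasible $\mathbf v$,

$$2\eta\langle\mathbf g,\mathbf v-\mathbf x\rangle\le\|\mathbf x-\mathbf v\|^2-\|\mathbf x'-\mathbf v\|^2+\eta^2\|\mathbf g\|^2.$$

Summing with comparator $0$ or $1$ proves (i).

For (ii), sum along each residue class modulo $D$. Each initial squared distance is at most $N$. Replacing $\mathbf x_t^*$ by $\mathbf x_{t+D}^*$ raises the squared distance from a point of $[0,1]^n$ by at most $|\mathcal A_t^*\,\Delta\,\mathcal A_{t+D}^*|$. These increases total at most $C_T$ in each class. □

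## B PROOF OF THEOREM 1

We first analyze the split surrogate and the multiplier. We then bound the shortfall of one round by a linear regret term.

**Lemma 5 (Split surrogate).** Let $f$ be a utility with curvature at most $c$ and singleton values at most $1$. Then $\mathbf d_k\in[0,1]^n$, $b_k\in[0,n]$ and $w_k\in[0,1]$. Moreover, for every $O\subseteq\mathcal V$,

$$pw_1=\sigma(p),\qquad(1-p)w_0=\rho-\sigma(p),\tag{2}$$

$$\mathbb E[\langle\mathbf d_k,\mathbf 1_O\rangle+b_k]\ge w_kf(O),\qquad k\in\{0,1\},\tag{3}$$

$$\mathbb E[\langle\mathbf d_0,\mathbf x^0\rangle+\langle\mathbf d_1,\mathbf x^1\rangle+(1-p)b_0+pb_1]=F(\mathbf x).\tag{4}$$

In particular, the unsplit surrogate satisfies

$$\mathbb E\langle\mathbf d,\mathbf 1_O-\mathbf x\rangle\ge\rho f(O)-U(\mathbf x).\tag{5}$$

*Proof.* The curvature bound makes $h$ a utility, and subadditivity of $f$ gives $h(O)\le cf(O)$. The stated ranges follow because $\omega_k\in[0,1]$ and all marginals of $f$ lie in $[0,1]$. Direct integration gives (2).

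For every $R$, monotonicity and submodularity yield

$$h(R)+\sum_{a\in O}\big(h(R\cup\{a\})-h(R\setminus\{a\})\big)\ge h(O).$$

Hence $\langle\mathbf d_k,\mathbf 1_O\rangle+b_k\ge f(O)-(1-\omega_k)h(O)\ge(1-c+c\omega_k)f(O)$, which proves (3).

Let $H$ be the multilinear extension of $h$. Since $\omega_0'=(1-p)\omega_0$ and $\omega_1'=p\omega_1$, the left side of (4) equals

$$\langle\mathbf m,\mathbf x\rangle+\int_0^1\frac{d}{dz}\big[\omega_0H(z\mathbf x^0)\big]dz+\int_0^1\frac d{dz}\big[\omega_1H(\mathbf x^0+z\mathbf x^1)\big]dz .$$

The integrals are $e^{-p}H(\mathbf x^0)$ and $H(\mathbf x)-e^{-p}H(\mathbf x^0)$, which proves (4). Finally, take $p=1$ and $\boldsymbol\xi=\mathbf 1$, subtract (4) from (3), and apply Lemma 2 to obtain (5). □

**Lemma 6 (Multiplier).** The number $\Lambda=\Lambda(p,y)$ lies in $[0,1]$, and for all $u\in[1,1/\rho]$,

$$p\big(\kappa(p)-y/u\big)\le\Lambda\big(\rho+\sigma(p)(u-1)-y\big).\tag{6}$$

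*Proof.* Write $\sigma=\sigma(p)$. Since $\sigma\le\rho$, the function $(\rho+\sigma(u-1))/u$ is nonincreasing on $[1,1/\rho]$. Its endpoint values are $\rho$ and $\kappa(p)$.

In the first case of Definition 3, $\rho u-y\ge0$. Therefore

$$p(\kappa(p)-y/u)\le p(\rho u-y)=p\rho(u-1)+p(\rho-y)\le\sigma(u-1)+\rho-y.$$

In the second case, $y/u\ge\rho y\ge\kappa(p)$, so the left side of (6) is nonpositive.

In the third case, $\sigma>0$, $u_0\in(1,1/\rho)$, and $y=\rho+\sigma(u_0-1)$. Thus $\kappa(p)\le y/u_0\le\rho$, which gives $\Lambda\le p\rho/\sigma\le1$. By concavity of $-1/u$,

$$p(\kappa(p)-y/u)\le py\Big(\frac1{u_0}-\frac1u\Big)\le\frac{py}{u_0^2}(u-u_0)=\Lambda\sigma(u-u_0).$$

The last expression is the right side of (6). □

For the audit of round $t$, put

$$u^*=\mathrm{OPT}_t/\ell_t\in[1,2],\qquad y=r_tu^*\in[0,2].$$

Thus $y=U(\mathbf x_t)$ for the rescaled utility $f$, whose singleton values are at most $1$. Call the audit *accurate* if $\rho u^*\le1+\varepsilon$ and $|\hat y-y|\le\varepsilon$. By Lemma 1 and Hoeffding's inequality, each condition fails with probability at most $\zeta_t$, given $\mathbf x_t$.

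**Lemma 7 (Linearizing the shortfall).** Under the split rule,

$$(\alpha-r_t)_+\le W(\alpha)+8\varepsilon+\mathbb E\big[\langle\mathbf g_t,\mathbf x_t^*-\mathbf x_t\rangle\mid\mathbf x_t\big].$$

*Proof.* Condition first on $\mathbf x_t$, $\ell_t$ and $\hat y$. In each inner iteration, define

$$Z=(1-p)\psi_0+p\psi_1+\Lambda\langle\mathbf d_0,\mathbf x^0\rangle+\Lambda\langle\mathbf d_1,\mathbf x^1\rangle .$$

*Step 1: the inner regret.* The maximum in the definition of $\psi_1$ lies in $[-3,1]$, so $|\psi_1-\psi_0|\le n+3\le3n$. Apply Lemma 4(i) to $p$ with $\Gamma=3n$, and to each $\xi_a$ with $\Gamma=1$. Multiply the inequality for $\xi_a$ by $[\mathbf x_t]_a$ and add them all. Since $(3n+N)/\sqrt J\le\varepsilon$,

$$\max\{\overline{\psi_0},\overline{\psi_1}\}+\langle\mathbf g_t,\mathbf x_t\rangle\le\overline Z+\varepsilon.\tag{7}$$

*Step 2: the value of one iteration.* Given the earlier iterations, $p$, $\boldsymbol\xi$ and $\Lambda$ are fixed. By (2) and (4), the conditional expectation of $Z$ is

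$$\Lambda\big(F(\mathbf x_t)-\hat y\big)+\max_{1\le u\le1/\rho}\Big[p(\alpha-\hat y/u)-\Lambda\big(\rho+\sigma(p)(u-1)-\hat y\big)\Big].$$

Lemma 2 bounds the first term by $(y-\hat y)_+$. Lemma 6 bounds the second by $p(\alpha-\kappa(p))$. Hence

$$\mathbb E\overline Z\le W(\alpha)+(y-\hat y)_+.\tag{8}$$

*Step 3: the comparator.* Let $\tilde u=\min\{u^*,1/\rho\}$. Applying (3) with $O=\mathcal A_t^*$ in each iteration gives, conditionally on the earlier iterations,

$$\mathbb E[\psi_0+\Lambda\langle\mathbf d_0,\mathbf x_t^*\rangle]\ge\Lambda w_0(u^*-1)\ge0,$$

$$\mathbb E[\psi_1+\Lambda\langle\mathbf d_1,\mathbf x_t^*\rangle]\ge\alpha-\hat y/\tilde u+\Lambda w_1(u^*-\tilde u)\ge\alpha-\hat y/\tilde u .$$

Average over the iterations and use $\mathbf g_t\ge\overline{\Lambda\mathbf d_k}$ for both $k$. This yields

$$\mathbb E\big[\max\{\overline{\psi_0},\overline{\psi_1}\}+\langle\mathbf g_t,\mathbf x_t^*\rangle\big]\ge(\alpha-\hat y/\tilde u)_+.$$

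Combining with (7) and (8), we obtain

$$(\alpha-\hat y/\tilde u)_+\le W(\alpha)+\varepsilon+(y-\hat y)_++\mathbb E\langle\mathbf g_t,\mathbf x_t^*-\mathbf x_t\rangle.\tag{9}$$

*Step 4: estimation errors.* Now average over $\ell_t$ and $\hat y$. In an accurate audit, $u^*/\tilde u\le1+\varepsilon$, so $\hat y/\tilde u\le r_t+2\varepsilon$. An inaccurate audit has probability at most $2\varepsilon$. Consequently,

$$(\alpha-r_t)_+\le\mathbb E(\alpha-\hat y/\tilde u)_++4\varepsilon,\qquad\mathbb E(y-\hat y)_+\le3\varepsilon.$$

Substituting these bounds into (9) proves the lemma. □

Sum Lemma 7 over $t$, take expectations, and apply (1) with $\|\mathbf g_t\|^2\le n$. This proves Theorem 1. □

## C PROOF OF THEOREM 2

The argument follows the pattern of the perceptron mistake bound. Let $I_t$ indicate that $\hat y\le\rho-2\varepsilon$ in audit $t$, and let $\nu=\mathbb E\sum_{t\le T}I_t$. The expected number of inaccurate audits is at most $2\sum_t(t+1)^{-2}\le2$.

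By (5) and $u^*\ge1$,

$$\mathbb E[\langle\mathbf g_t,\mathbf x_t^*-\mathbf x_t\rangle\mid\mathbf x_t,\ell_t,\hat y]\ge I_t(\rho-y).$$

The right side is at least $\varepsilon I_t$ in an accurate audit, and at least $\varepsilon I_t-3$ otherwise. Since $\|\mathbf g_t\|^2\le nI_t$, inequality (1) gives $\varepsilon\nu-6\le P_T+\varepsilon\nu/2$. Thus $\nu\le(2P_T+12)/\varepsilon$.

If the audit is accurate and $I_t=0$, then

$$(1+\varepsilon)r_t\ge\rho u^*r_t=\rho y\ge\rho^2-3\varepsilon,$$

so $r_t\ge\rho^2-4\varepsilon$. The expected number of exceptional rounds is therefore at most $\nu+2\le(2P_T+13)/\varepsilon$. The almost-sure statement follows by monotone convergence. □

## D PROOF OF THEOREM 3

We use the hidden-set method (Nemhauser & Wolsey, 1978; Vondrák, 2013) and add a randomly placed bonus. The bonus is nearly as large as it can be while the hidden set remains optimal in the rounds where it receives none.

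**Construction.** Fix $p\in(0,1]$. Put

$$\theta=\varepsilon e^{-\varepsilon},\qquad M=\lceil1/\varepsilon\rceil,\qquad K=\lceil7\varepsilon^{-1}\ln(1/\theta)\rceil,\qquad\lambda=(1-3\varepsilon)\frac{1-\rho}{\rho}.$$

Let $\mathcal V_i=\{i\}\times[M]\times[K]$, and call the second coordinate the *region* of an action. Draw $\mu\in[M]$ and $o_1,\dots,o_N\in[K]$ independently and uniformly. The hidden set is $O=\{(i,\mu,o_i):i\in[N]\}$.

Define $\chi(s)=e^{-s}$ on $[0,\varepsilon]$, and continue along the tangent line $\chi(s)=e^{-\varepsilon}(1+\varepsilon-s)$ on $[\varepsilon,1]$. Then $\chi$ is convex, decreasing and continuously differentiable, with $\chi(1)=\theta$ and

$$e^{-\varepsilon}(1+\varepsilon-s)\le\chi(s)\le e^{-s}.$$

For a set $S$, write $s=|S\cap O|/N$ and $q=|S\setminus O|/N$. Define

$$\phi(S)=(1-c)(s+q)+c\big(1-\max\{\theta,e^{-q}\chi(s)\}\big),$$

$$\phi^0(S)=(1-c)(s+q)+c\big(1-\max\{\theta,e^{-s-q}\}\big).$$

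The function $\phi^0$ does not depend on $O$, and $\phi^0(S)\le\sigma(|S|/N)$.

Independently draw Bernoulli($p$) variables $Y_{t,j}$ for $t\in[T]$ and $j\in[M]$. Let $X_t$ consist of all actions in regions $j$ with $Y_{t,j}=1$. The real and null objectives are

$$f_t(S)=\phi(S)+\lambda\phi(S\cap X_t),\qquad f_t^0(S)=\phi^0(S)+\lambda\phi^0(S\cap X_t).$$

**Lemma 8 (Common maximizer).** Each $f_t$ is a utility with curvature at most $c$, and $O$ is its unique optimal joint action. If $Y_{t,\mu}=1$, then $\mathrm{OPT}_t\ge(1-4\varepsilon)/\rho$.

*Proof.* Both partial derivatives of $1-e^{-q}\chi(s)$ lie in $[0,1]$ and are nonincreasing in both variables. It therefore defines a utility, and truncation at $1-\theta$ preserves this property. Thus $\phi$ is a utility with all marginals in $[(1-c)/N,1/N]$. The curvature bound follows, and it is preserved by restriction and by nonnegative sums.

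Let $S\ne O$ be a joint action, so $s=1-q$ with $q\in(0,1]$. Using $e^q-1\le2q$, we obtain

$$\phi(O)-\phi(S)\ge ce^{-\varepsilon}\big(e^{-q}(q+\varepsilon)-\varepsilon\big)\ge ce^{-\varepsilon}(1-2\varepsilon)qe^{-q}>(1-3\varepsilon)\,cqe^{-q}.\tag{10}$$

If $Y_{t,\mu}=1$, then $f_t(S)\le(1+\lambda)\phi(S)<f_t(O)$. Moreover, $f_t(O)=(1+\lambda)(1-c\theta)\ge(1-4\varepsilon)/\rho$.

If $Y_{t,\mu}=0$, then $S\cap X_t\subseteq S\setminus O$, so $\phi(S\cap X_t)\le\sigma(q)$. The function

$$\frac{\sigma(q)e^q}{q}=(1-c)e^q+c\,\frac{e^q-1}{q}$$

is increasing and equals $e\rho$ at $q=1$. Since $1-\rho=c/e$, it follows that $\lambda\sigma(q)\le(1-3\varepsilon)cqe^{-q}$. Together with (10), this gives $f_t(S)<f_t(O)$. □

**Lemma 9 (Indistinguishability).** Run the learner with the same coins on the real and null objectives. Given the coins, $Y$ and $\mu$, the two runs have identical queries, answers and actions with probability at least $1-\varepsilon$.

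*Proof.* We have $\phi(S)=\phi^0(S)$ if $|S\cap O|\le\varepsilon N$. The same holds if $|S|\ge N\ln(1/\theta)$, because both maxima then equal $\theta$.

For a fixed smaller set, $|S\cap O|$ is a sum of independent Bernoulli variables with total mean at most $|S|/K\le\varepsilon N/7$. Markov's inequality applied to $e^{2|S\cap O|}$ gives

$$\Pr\big(|S\cap O|>\varepsilon N\big)\le\exp\big((e^2-1)\varepsilon N/7-2\varepsilon N\big)\le e^{-\varepsilon N}.$$

The queries of the null run are determined by the coins and $Y$. Each involves two sets, $S$ and $S\cap X_t$. With probability at least $1-2e^{-\varepsilon N/2}\ge1-\varepsilon$, the functions $\phi$ and $\phi^0$ agree on all these sets. The two runs then agree by induction. □

We now bound the ratio in rounds where the hidden region receives the bonus. The action $\mathcal A_t^0$ of the null run is independent of $(\mu,Y_{t,1},\dots,Y_{t,M})$. Given $Y_{t,\mu}=1$, each fixed action belongs to $X_t$ with probability at most $p+1/M\le p+\varepsilon$. Jensen's inequality therefore gives

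$$\mathbb E[f_t^0(\mathcal A_t^0)\mid Y_{t,\mu}=1]\le\rho+\lambda\big(\sigma(p)+\varepsilon\big).$$

When the runs agree, $f_t(\mathcal A_t)=f_t^0(\mathcal A_t^0)$, because the observed utility counts as a query. Lemma 8 and $f_t(\mathcal A_t)\le\mathrm{OPT}_t$ then imply

$$f_t(\mathcal A_t)/\mathrm{OPT}_t\le\rho f_t^0(\mathcal A_t^0)+4\varepsilon.$$

Disagreement contributes at most $\varepsilon$ to the expectation. Since $\rho\lambda\le1-\rho$, the tower property yields

$$\mathbb E[r_t\mid Y_{t,\mu}=1]\le\kappa(p)+6\varepsilon.\tag{11}$$

For part 1, we may assume $W(\alpha)>0$ and choose $p$ attaining it. By (11),

$$\mathbb E[\mathrm{Short}_\alpha(T)]\ge\sum_t\mathbb E[Y_{t,\mu}(\alpha-r_t)]\ge\big(W(\alpha)-6\varepsilon\big)T.$$

For part 2, choose $p=\delta$. The weights $\pi_t=Y_{t,\mu}$ can be made feasible in the definition of $\mathrm{Tail}_\delta$ by changes of total size $|\sum_tY_{t,\mu}-\delta T|$. This size has expectation at most $\sqrt{\delta T}$. Hence (11) gives

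$$\mathbb E[\mathrm{Tail}_\delta(T)]\le\kappa(\delta)+6\varepsilon+1/\sqrt{\delta T}.$$

In each part, averaging over the construction yields a fixed sequence with the stated bound. □

## E PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** On $[0,1]$,

$$(p\kappa(p))''=(1-\rho)\big[2(1-c)+c(2-p)e^{-p}\big]>0.$$

The chosen $\alpha$ is the derivative of $p\kappa(p)$ at $\delta$. Thus $0\le\alpha\le\rho+(1-\rho)\sigma'(1)\le1$, and $W(\alpha)=\delta(\alpha-\kappa(\delta))$. Since $r_t\ge\alpha-(\alpha-r_t)_+$,

$$\mathrm{Tail}_\delta(T)\ge\alpha-\frac{\mathrm{Short}_\alpha(T)}{\delta T}.$$

Theorem 1 completes the proof. □

**Corollary 2.** The modified direction has squared norm at most $4n$. Add Lemma 7, with $W(\rho^2)=0$, to inequality (5) multiplied by $\sqrt\varepsilon\,\ell_t/G$. Summing and applying (1) gives

$$\mathbb E[\mathrm{Short}_{\rho^2}(T)]+\frac{\sqrt\varepsilon}{G}\,\mathbb E[\mathrm{Reg}_\rho(T)]\le10\varepsilon T+P_T.$$

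The two claims follow from $\mathrm{Reg}_\rho(T)\ge-GT$ and $\mathrm{Short}_{\rho^2}(T)\ge0$, respectively. □

## F PROOF OF PROPOSITION 1

On the complete graph, all Push-Sum weights equal $1$. Let $\mathbf v_t$ be the $\mathcal V_1$-block of the average of the two agents' policy estimates. POSMA gives

$$\mathbf v_{t+1}=\tfrac12\big(\mathbf v_t+\Pi(\mathbf v_t+\eta\mathbf g_t)\big),$$

where $\Pi$ projects onto $\{\mathbf v\ge0:v_a+v_o\le1\}$ and $\mathbf g_t$ is the gradient estimate of agent 1.

This estimate is $\gamma=(1-e^{-c})/c$ times a vector of marginals at a random set. The set contains $b$ with probability at most $z$, where $z$ has density $e^{c(z-1)}/\gamma$ on $[0,1]$. Hence $\|\mathbf g_t\|^2\le5$. The mean of $z$ increases with $c$, so $\mathbb Ez\le1/(e-1)<0.6$.

Convexity of the squared norm and nonexpansiveness of projection give

$$\|\mathbf v_{t+1}-\mathbf 1_{\{a\}}\|^2\le\|\mathbf v_t-\mathbf 1_{\{a\}}\|^2-\eta\langle\mathbf g_t,\mathbf 1_{\{a\}}-\mathbf v_t\rangle+\tfrac52\eta^2.$$

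Summing yields

$$\sum_{t\le T}\langle\mathbf g_t,\mathbf 1_{\{a\}}-\mathbf v_t\rangle\le2/\eta+\tfrac52\eta T.\tag{12}$$

Put $s_t=1-[\mathbf v_t]_a\ge[\mathbf v_t]_o$, and note that $|s_{t+1}-s_t|\le2\eta$. In an ordinary round, the expected gradient is at least $\gamma(1+0.2c)$ at $a$ and equals $\gamma$ at $o$. The conditional mean of the summand in (12) is then at least $0.2c\gamma s_t$. When $L$ divides $t$, it is at least $-2\gamma s_t$.

Since $0.2c(L-1)\ge4$, a period ending at round $t$ contributes at least $2\gamma\,\mathbb Es_t-O_c(\eta)$ in expectation. Therefore

$$\sum_{t\le T,\ L\mid t}\mathbb Es_t=O_c(1/\eta+\eta T).$$

In such a round, $r_t$ is the probability of playing $o$. Agent 1 plays the normalization of $2\mathbf v_t-\mathbf v_{t-1}$, so $r_t\le s_t+2\eta$. Averaging over these $T/L$ rounds proves the proposition. □
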